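# Quantile-Optimal Linear Treatment Regimes That Turn with the Quantile Level Are Root-n Estimable under Location–Scale Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy search estimates a quantile-optimal treatment regime at the cube-root rate, with a non-normal limit. We show that the parametric rate can be recovered without fitting an outcome regression. We consider a randomized trial in which the optimal regime is linear at every quantile level in an interval and moves as the level changes. Under first-order smoothness conditions, smooth integrals along this path of regimes have root-$n$, asymptotically normal estimators.

Suppose further that the covariates have full support and that treatment shifts and rescales an unspecified baseline distribution by unknown, nondegenerate, differentiable functions of the covariates. Then the covariate weights of the regime at a single quantile level are root-$n$ estimable, with valid Wald intervals. If the weights vary with the level, the whole regime is root-$n$ estimable and the regret is $O_p(1/n)$. If the location–scale structure is replaced by the assumption that the two conditional outcome distributions cross at most $k$ times, all but at most $k$ directions of the regime are root-$n$ estimable.

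Lower bounds show that the cube-root rate cannot be improved for regimes that do not move, or for the mean-optimal regime in the same model. The method extends to two-stage trials with boundedly many second-stage crossings.

**Keywords:** cube-root asymptotics; dynamic treatment regime; minimax lower bound; optimal treatment regime; quantile criterion

## 1 Introduction

A treatment regime assigns a treatment to each subject on the basis of the subject's covariates. Linear regimes are popular because their coefficients show which characteristics drive the decision. An investigator therefore wants a regime with small regret, together with standard errors for its coefficients.

Wang, Zhou, Song and Sherwood (2018) proposed choosing the regime that maximizes a quantile of the potential outcome. Building on the policy search method of Zhang et al. (2012), they gave an estimator that needs no outcome regression. They proved that it converges at rate $n^{-1/3}$ to a limit of the type found by Kim and Pollard (1990), which corresponds to regret of order $n^{-2/3}$. They observed that the mean criterion behaves in the same way.

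Later work has softened this difficulty without removing it. Modified bootstrap methods give valid intervals of length $n^{-1/3}$ (Cattaneo et al., 2020; Cheng and Yang, 2024). Smoothing gives normal limits at rates slower than $n^{-1/2}$, and it requires additional derivatives (Horowitz, 1992; Wu and Wang, 2021). For the quantile criterion, Xia et al. (2025) and Lei and Qu (2026) developed flexible learning methods with nonparametric performance bounds. The usual routes to the parametric rate either model the outcome or the treatment contrast (Murphy, 2003; Linn et al., 2017), or impose a single-index structure (Fan et al., 2017; Liu et al., 2026). In the closely related binary response model, a linear decision boundary alone does not permit root-$n$ estimation (Chamberlain, 1986; Horowitz, 1993).

This paper shows that the quantile criterion has a source of information that the mean criterion lacks. As the quantile level changes, the optimal decision boundary sweeps through the population. A fixed fraction of the sample then lies on the boundary for some level. We assume that the optimal regime is linear throughout an interval of levels and that it moves with the level. Under regularity conditions, we prove the following.

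1. Smooth integrals along the path of optimal regimes are root-$n$ estimable (Theorem 1).
2. With full covariate support and a nondegenerate nonparametric location–scale treatment effect, finitely many such integrals determine the covariate weights at each single level. The weights are therefore root-$n$ estimable. If they vary with the level, the whole regime is root-$n$ estimable and the regret is $O_p(1/n)$ (Theorem 2).
3. With full support and at most $k$ crossings of the conditional outcome distributions, at most $k$ directions of the regime can fail to be root-$n$ estimable (Theorem 3).
4. In the model of item 2, the mean-optimal regime cannot be estimated faster than $n^{-1/3}$. The same bound holds for quantile-optimal regimes that do not move (Theorem 5).

Our assumptions are stronger than those of Wang et al. (2018) in one important respect. They allow the linear class to miss the globally optimal regime, and we do not. We assume no parametric form for the baseline distribution, the location effect, the scale effect or the path.

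Several of our ideas have precedents. The closest is Chen (2010), who obtained the root-$n$ rate in a transformation model by integrating smoothed maximum score criteria over outcome thresholds. There the model supplies one coefficient vector common to all thresholds. Kordas (2006) and Volgushev (2020) studied smoothed binary regression quantiles across levels, and Volgushev showed that they behave like white noise. Fan et al. (2017) obtained root-$n$ weights with a cube-root cutoff for the mean criterion under a monotone index structure. Root-$n$ functionals of cube-root estimators are familiar from interval censoring (Groeneboom and Wellner, 1992). Our correction is a one-step estimator with sample splitting, as in Schick (1986). The new ingredients are the rigidity of the path of regimes and an exact estimating equation built from subjects whose recommended treatment switches.

Section 2 describes the path. Section 3 gives the estimators and their theory, Section 4 treats dynamic regimes, and Section 5 gives the lower bounds. Section 6 concludes. Proofs are in the Appendix.

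## 2 The path of quantile-optimal treatment regimes

Let $Y^*(0)$ and $Y^*(1)$ be the potential outcomes, with larger values preferred. The treatment $A\in\{0,1\}$ is assigned by a fair coin, and $Y=Y^*(A)$. We observe $n$ independent copies of $(X,A,Y)$.

Write $X=(T,Z)$, where $T$ is a scalar and $Z=(1,Z_2,\dots,Z_p)^T$, $p\ge2$. We normalize linear regimes through the coefficient of $T$:
$$d_\theta(x)=I(t>z^T\theta).$$
We call $\theta_1$ the *cutoff* and $\theta_2,\dots,\theta_p$ the *weights*. Policy search runs over a compact convex set $\Theta\subset\mathbb R^p$.

We identify $x$ with $(t,z_2,\dots,z_p)\in\mathbb R^p$. Let $\mathcal X$ be a set with $P(X\in\mathcal X)=1$. By *full support* we mean that the conditions below hold with $\mathcal X=\mathbb R^p$. For $x\in\mathcal X$ put
$$S_a(m\mid x)=P\{Y^*(a)>m\mid X=x\},\qquad q(x,m)=S_1(m\mid x)-S_0(m\mid x).$$

Among all regimes, $I\{q(x,m)>0\}$ maximizes the probability that the outcome exceeds the threshold $m$. The maximum is $S(m)=E\max_aS_a(m\mid X)$. We suppose that on a compact interval $J$ of thresholds these regimes are linear:
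$$\operatorname{sign}q(x,m)=\operatorname{sign}\{t-z^T\theta(m)\},\qquad x\in\mathcal X,\ m\in J. \tag{1}$$
We call $\theta(\cdot)$ the *path*, and $\{t=z^T\theta(m)\}$ the *boundary* at $m$.

Fix a quantile level $\tau$ and let $m_\tau$ solve $S(m_\tau)=1-\tau$. Throughout, $m_\tau$ is assumed to lie in a given compact subinterval $J_0$ of the interior of $J$. No regime has $\tau$th quantile above $m_\tau$, and under condition (C1) below the regime indexed by
$$\beta_\tau=\theta(m_\tau)$$
attains $m_\tau$. This link between quantiles and thresholds is used by Linn et al. (2017) and Wang et al. (2018). The regret of $d_\theta$ is $R_\tau(\theta)=m_\tau-Q_\tau\{Y^*(d_\theta)\}$, where $Q_\tau$ denotes the $\tau$th quantile.

Our main structural model is the following.

**(LS)** The set $\mathcal X$ is open. Given $X=x$, the outcome $Y^*(0)$ has a positive density on a neighborhood of $J$, and $Y^*(1)$ has the law of $\nu(x)+\rho(x)Y^*(0)$. The functions $\nu$ and $\rho>0$ are unknown and differentiable. For each $m\in J$, the function $\nu+m(\rho-1)$ has a nonzero gradient wherever it vanishes. Either all boundaries are parallel, or the boundaries at two different thresholds meet in $\mathcal X$.

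The last requirement is automatic under full support. It also holds for regimes without an intercept when $\mathcal X$ contains the origin. No form is imposed on the way the baseline law depends on $x$. Since $S_1(m\mid x)=S_0\{(m-\nu)/\rho\mid x\}$, model (LS) gives
$$\operatorname{sign}q(x,m)=\operatorname{sign}[\nu(x)+m\{\rho(x)-1\}]. \tag{2}$$

For an example, let $\lambda$ be any positive differentiable function with $\lambda(x)|z_2|<1$. Take $\nu=\lambda t$ and $\rho=1-\lambda z_2$. The optimal regime at threshold $m$ is then $I(t>mz_2)$, whatever $\lambda$ and the baseline law may be. At one threshold, policy search is driven by the roughly $n^{2/3}$ subjects nearest this line. As $m$ varies the line turns, and every subject with $t/z_2\in J$ becomes informative.

To transfer this information to a single level, we need to know the shape of the path. Call the path *fractional-linear* if $s(m)\theta(m)$ is affine in $m$ for some scalar affine function $s$ with no zero on $J$. Let $U$ be the linear span of the differences $\theta(m)-\theta(m')$, $m,m'\in J$.

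**Lemma 1.** *Assume (1).*

*(1) Suppose that the support is full and that, for every $x$, $q(x,\cdot)$ has at most $k$ sign changes on $J$, zeros being ignored. Then $\dim U\le k$.*

*(2) Under (LS), the weights are constant on $J$ or the path is fractional-linear.*

Part (1) is a dimension count of the kind used for Chebyshev systems (Karlin and Studden, 1966). Part (2) says that a turning path is finite-dimensional, although $\nu$ and $\rho$ are not.

## 3 Estimation and large sample theory

### 3.1 Estimating the regime from integrals of its path

Let $P_n$ denote the empirical mean and put $g(\theta,m)=2I\{A=d_\theta(X)\}I(Y>m)$. Define
$$\hat\theta(m)\in\arg\max_{\theta\in\Theta}P_ng(\theta,m),\qquad \hat S(m)=P_ng\{\hat\theta(m),m\},\qquad \hat m=\sup\{m\in J:\hat S(m)\ge1-\tau\}.$$
Ties are broken in any measurable way. Up to the normalization, $\hat\beta_\tau=\hat\theta(\hat m)$ is estimator (7) of Wang et al. (2018). Note that $\hat\theta(m)$ also maximizes $P_n\{\Gamma(m)d_\theta(X)\}$, where
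$$\Gamma(m)=2(2A-1)I(Y>m),\qquad E\{\Gamma(m)\mid X\}=q(X,m).$$

Fix an infinitely differentiable probability density $r$ on $\mathbb R$ that is positive exactly on the interior of $J$. Choose it to be constant on $J_0$, nondecreasing to the left of $J_0$ and nonincreasing to the right. Let $\bar m$ be its mean. For $i=0,1,2$ and a real number $\mu$, put
$$L_i=\int r^{(i)}(m)\theta(m)\,dm,\qquad M_i=\int(m-\mu)r^{(i)}(m)\theta(m)\,dm,$$
and define
$$\kappa=-\frac{L_2^TM_2}{\|M_2\|^2},\qquad \Xi(\mu)=L_0+\kappa M_0+(\bar m-\mu)(L_1+\kappa M_1). \tag{3}$$
We will show that $\Xi(m_\tau)=\beta_\tau$ for a moving fractional-linear path. We will also show that $\Xi$ reproduces any constant coordinate of the path.

Formula (3) involves only $\mu$ and the six vectors $\int m^jr^{(i)}\theta\,dm$, $j=0,1$. Our estimator $\tilde\beta_\tau$ is (3) with $\mu=\hat m$ and with these integrals estimated as in Section 3.2.

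When only the number of crossings is restricted, we use $\Sigma=\int r\,\theta\theta^Tdm-L_0L_0^T$, whose range is $U$. We estimate $L_0$ and $\Sigma$ by the method of Section 3.2. Let $\hat\Pi$ project onto the eigenvectors of $\hat\Sigma$ with eigenvalues above $n^{-1/4}$, and put
$$\check\beta_\tau=\hat L_0+\hat\Pi(\hat\beta_\tau-\hat L_0).$$

### 3.2 The switching equation

Consider a functional
$$\Psi=\int_JF\{m,\theta(m)\}\,dm. \tag{4}$$
Here $F$ is real valued and twice continuously differentiable, and its gradient $\nabla F$ in $\theta$ vanishes when $m$ is an endpoint of $J$.

Suppose that a subject's optimal treatment switches at threshold $m$. Then treatment has no effect on that subject's chance of exceeding $m$. This fact has an integrated form. If $q(x,\cdot)$ and $v$ are Lipschitz and $v$ vanishes at the endpoints of $J$, then (1) gives
$$\int_Jd_{\theta(m)}(x)\,\partial_m\{v(m)q(x,m)\}\,dm=\int_J\partial_m\{v(m)q_+(x,m)\}\,dm=0, \tag{5}$$
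where $q_+=\max(q,0)$. We correct the policy search path by measuring how far it violates (5).

Choose a bounded set $\mathcal W\subset\mathbb R^p$, and let $w(z)=I(z\in\mathcal W)$ and $\phi(z)=w(z)\,z\otimes z$. Let $f(t\mid z)$ be the conditional density of $T$. Put
$$\eta(t,z,m)=f(t\mid z)\,\partial_mq(t,z,m),\qquad G(m)=E\big[\phi(Z)Z^T\eta\{Z^T\theta(m),Z,m\}\big].$$
Let $B(m)=\nabla F\{m,\theta(m)\}^TG(m)^+$, where $+$ denotes the Moore–Penrose inverse. The quadratic instruments $\phi$ give $G$ full column rank whichever way the path moves.

Let $K=\lceil(n/\log n)^{1/5}\rceil$, $N=K^2$ and $b=|J|/K$. Divide $J$ into $N$ equal cells by points $u_0<\dots<u_N$. Call $u_0,u_K,u_{2K},\dots,u_N$ the *coarse nodes*. Split the sample into halves with empirical means $P_n'$ and $P_n''$.

*Step 1.* On the first half, compute the policy search estimate $\bar\theta_j$ at each threshold $u_j$. Put $\bar\theta(m)=\bar\theta_j$ on $[u_j,u_{j+1})$.

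*Step 2.* At each interior coarse node $u$, let $\hat G(u)$ have $i$th column
$$b^{-2}P_n'\big[\phi(Z)\{d_{\bar\theta(u)}(X)-d_{\bar\theta(u)+be_i}(X)\}\{\Gamma(u+b)-\Gamma(u)\}\big],$$
where $e_i$ is the $i$th unit vector. Put $\hat B(u)=\nabla F\{u,\bar\theta(u)\}^T\hat G(u)^+$. Set $\hat B=0$ at the endpoints of $J$, and interpolate linearly between coarse nodes.

*Step 3.* Define
$$\hat\psi=\sum_{j=1}^{N-1}\hat B(u_j)\phi(Z)\,\Gamma(u_j)\,\{d_{\bar\theta_j}(X)-d_{\bar\theta_{j-1}}(X)\}, \tag{6}$$
and compute $\int_JF\{m,\bar\theta(m)\}\,dm-P_n''\hat\psi$.

Exchange the two halves and average the results to obtain $\hat\Psi$. Every function estimated in this procedure has the single argument $m$.

### 3.3 Asymptotic properties

We impose the following conditions, with a constant $c\in(0,1)$.

**(C1)** The conditional densities $f_a(y\mid x)$ of $Y^*(a)$ are bounded by $1/c$ and continuous in $y\in J$, and $E\min_af_a(m\mid X)\ge c$ on $J$. Also $f(t\mid z)\le1/c$ and $E\|Z\|^2\le1/c$.

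**(C2)** Relation (1) holds for a continuously differentiable path $\theta:J\to\Theta$, and $|q(x,m)|\le|t-z^T\theta(m)|/c$.

**(C3)** For $P$-almost every $z\in\mathcal W$, the following holds on the band $\{(t,m):m\in J,\ |t-z^T\theta(m)|\le c\}$. The point $(t,z)$ lies in $\mathcal X$. The function $q$ is continuously differentiable in $(t,m)$, with $\partial_tq\ge c$, and $f\ge c$. Both $f$ and $\partial_mq$ are Lipschitz in $(t,m)$ with constant $1/c$.

**(C4)** For all $m\in J$, the smallest eigenvalue of $E[w(Z)ZZ^T\{Z^T\dot\theta(m)\}^2]$ is at least $c$, where $\dot\theta=d\theta/dm$.

Condition (C3) asks for about one derivative near the boundary, and for no smoothness in $z$. Condition (C4) says that the regime moves. Suppose that $(Z_2,\dots,Z_p)$ has a density and $P(Z\in\mathcal W)>0$. Then (C4) holds for some $c$ exactly when $\dot\theta$ has no zero on $J$.

Write $\delta_n=(\log n/n)^{1/3}$. We say that a rate is *uniform* if it holds uniformly over the laws that satisfy the stated hypotheses with the same $c$.

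**Lemma 2.** *Under (C1)–(C4), $\sup_{m\in J}\|\hat\theta(m)-\theta(m)\|=O_p(\delta_n)$ and $\hat m-m_\tau=O_p(n^{-1/2})$, and both rates are uniform. Moreover,*
$$\hat m-m_\tau=P_n\xi+o_p(n^{-1/2}),\qquad \xi=\frac{g(\beta_\tau,m_\tau)-(1-\tau)}{|S'(m_\tau)|}.$$

**Theorem 1.** *Assume (C1)–(C4), and let $\Psi$ be as in (4). Then $\hat\Psi-\Psi=-P_n\psi+o_p(n^{-1/2})$, where*
$$\psi=-\sum_{m\in J:\ Z^T\theta(m)=T}\operatorname{sign}\{Z^T\dot\theta(m)\}\,B(m)\phi(Z)\,\Gamma(m).$$
*The sum has finitely many terms almost surely, and $\psi$ is bounded with mean zero. The rate $\hat\Psi-\Psi=O_p(n^{-1/2})$ is uniform.*

Theorem 1 needs neither (LS) nor full support. Together with Lemma 1, it yields our main result.

**Theorem 2.** *Assume (C1)–(C4) and (LS).*

*(1) The $p-1$ weight coordinates of $\sqrt n(\tilde\beta_\tau-\beta_\tau)$ converge in distribution to a centered normal vector. Its covariance matrix is nonsingular and can be estimated consistently.*

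*(2) If the path is fractional-linear, and in particular if the weights are not constant on $J$, the same holds for all $p$ coordinates, and $R_\tau(\tilde\beta_\tau)=O_p(1/n)$.*

*The rates in both parts are uniform.*

**Theorem 3.** *Assume (C1)–(C4), and let $\Pi$ be the orthogonal projection onto $U$. Then $\check\beta_\tau-\beta_\tau=O_p(\delta_n)$, and $\sqrt n(I-\Pi)(\check\beta_\tau-\beta_\tau)$ converges in distribution to a centered normal vector. Under the hypotheses of Lemma 1(1), $I-\Pi$ has rank at least $p-k$.*

The estimator $\check\beta_\tau$ uses neither $k$ nor $U$.

**Remark 1.** Suppose that the weights are constant and the path is not fractional-linear. Then the cutoff of $\tilde\beta_\tau$ need not be consistent. A simple safeguard handles this case. Replace any coordinate of $\tilde\beta_\tau$ by that of $\hat\beta_\tau$ when the two differ by more than $n^{-1/3}\log n$. By Lemma 2, the coordinates covered by Theorem 2 are unchanged with probability tending to one. Each coordinate of the resulting estimator is always within $n^{-1/3}\log n$ of policy search, even if our assumptions fail.

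## 4 Quantile-optimal dynamic treatment regimes

Consider a two-stage trial with data $(X_1,A_1,X_2,A_2,Y)$, in which each treatment is assigned by an independent fair coin. Write $X_1=(T^{(1)},Z^{(1)})$. Write the second-stage history $H_2=(X_1,A_1,X_2)$ as $(T^{(2)},Z^{(2)})$. Here $T^{(2)}$ is one component of $X_2$, and $Z^{(2)}$ is a vector of features that encodes the rest of the history. It may include $A_1$ and interactions with $A_1$, since (C1)–(C4) allow discrete components. Define
$$S^{(2)}_a(m\mid h)=P(Y>m\mid H_2=h,A_2=a),$$
$$S^{(1)}_a(m\mid x)=E\Big\{\max_{a'}S^{(2)}_{a'}(m\mid H_2)\,\Big|\,X_1=x,A_1=a\Big\}.$$
These are survival functions in $m$. Let $q^{(2)}$ and $q^{(1)}$ be the corresponding contrasts.

Conditions (C1)–(C4) involve only a covariate law and two conditional survival functions. We impose them at both stages, with paths $\theta^{(1)}$ and $\theta^{(2)}$, and add one condition.

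**(C5)** The number of sign changes of $q^{(2)}(h,\cdot)$ on $J$ is bounded in $h$. The function $E(\|Z^{(2)}\|^2\mid X_1=x)$ is bounded on bounded sets. Under every two-stage regime, the outcome has density at least $c$ on $J$.

By backward induction, $\{\theta^{(1)}(m),\theta^{(2)}(m)\}$ maximizes the probability of exceeding $m$ among all dynamic regimes. The maximum is $S(m)=E\max_aS^{(1)}_a(m\mid X_1)$. With $S(m_\tau)=1-\tau$ and $m_\tau\in J_0$, the quantile-optimal dynamic regime is indexed by $\beta^{(l)}_\tau=\theta^{(l)}(m_\tau)$, $l=1,2$.

The second stage is a static problem with data $(H_2,A_2,Y)$. At the first stage, the role of $\Gamma$ is played by
$$\Gamma^{(1)}(m)=4(2A_1-1)\,I\{A_2=d_{\theta^{(2)}(m)}(H_2)\}\,I(Y>m). \tag{7}$$
In first-stage policy search and in Step 2, we replace $\theta^{(2)}(m)$ by its policy search estimate from the same observations.

In Step 3 we also prevent the estimated second-stage decision from oscillating. At $u_j$ we replace that decision in (7) by
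$$\tilde d_j=\begin{cases}d_{\bar\theta^{(2)}_j}(H_2),&\text{if }|T^{(2)}-Z^{(2)T}\bar\theta^{(2)}_j|>\|Z^{(2)}\|\,n^{-1/3}\log n,\\ \tilde d_{j-1},&\text{otherwise,}\end{cases}$$
starting from $\tilde d_{-1}=0$. Finally, $\hat S$ and $\hat m$ are defined as before from
$$g(\theta,m)=4I\{A_1=d_{\theta^{(1)}}(X_1)\}\,I\{A_2=d_{\theta^{(2)}}(H_2)\}\,I(Y>m),$$
evaluated at the full-sample stagewise estimates.

**Theorem 4.** *Assume (C1)–(C4) at both stages, and (C5).*

*(1) The expansion in Theorem 1 holds for both paths, with (7) in place of $\Gamma$ at the first stage. The convergence statements in Theorem 3 hold at both stages.*

*(2) If a path has constant weights, the weight coordinates of $\sqrt n(\tilde\beta^{(l)}_\tau-\beta^{(l)}_\tau)$ are asymptotically centered normal. If it is fractional-linear, all coordinates are. These limits hold jointly across stages.*

*(3) If both paths are fractional-linear, the estimated dynamic regime has regret $O_p(1/n)$.*

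## 5 Lower bounds

We now show that the movement of the regime, the quantile criterion and the use of more than one threshold are each needed.

Let $(T,Z_2,\dots,Z_p)$ be standard normal. Let $\mathcal P_0$ be the class of static trials with this covariate law that satisfy (C1)–(C3), (LS) and $m_\tau\in J_0$. Let $\mathcal P$ be the subclass that also satisfies (C4).

We say that a parameter *cannot be estimated faster than* $\epsilon_n$ on a class if the following holds for some $a>0$ and all large $n$. Every estimator has error at least $a\epsilon_n$, with probability at least $1/4$, under some law in the class.

**Theorem 5.** *For every $\tau\in(0,1)$ and $p\ge2$, there are $J,J_0,\Theta,\mathcal W$ and $c$ for which the following hold.*

*(1) On the laws in $\mathcal P_0$ with a constant path, no coordinate of $\beta_\tau$ can be estimated faster than $n^{-1/3}$.*

*(2) On the laws in $\mathcal P$ with constant weights, the cutoff of $\beta_\tau$ cannot be estimated faster than $n^{-1/3}$.*

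*(3) On the laws in $\mathcal P$ with an affine path and a linear mean-optimal regime, no coefficient of the mean-optimal regime can be estimated faster than $n^{-1/3}$.*

*(4) For any fixed $m^*\in J$, no weight of $\beta_\tau$ can be estimated faster than $n^{-2/5}$ on $\mathcal P$ from the data $\{X_i,A_i,I(Y_i>m^*)\}$.*

Part (2) shows that Theorem 2(1) cannot be extended to the cutoff. Part (3) separates the two criteria on a single class of laws. On that class, Theorem 2 estimates the entire quantile-optimal regime at a uniform root-$n$ rate.

## 6 Conclusions and discussions

The quantile criterion is worth using because the best regime depends on the quantile level. When the optimal regimes are linear, this dependence also makes them easier to estimate. Under the location–scale model, it gives normal limits and Wald intervals at the root-$n$ rate for the weights. When the weights turn, it gives regret of order $1/n$.

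The results have limits. They require (1) on an interval of thresholds, and they do not give root-$n$ estimation of the best linear approximation to a nonlinear optimal regime. The constants deteriorate as the path slows down, which Theorem 5(1) shows to be unavoidable. We have not addressed efficiency, observational studies or finite-sample performance.

## Appendix: Technical Proofs

Write $\ell=\log n/n$ and $\delta=\delta_n=\ell^{1/3}$. Then $b\asymp\ell^{1/5}$ and $N\asymp\ell^{-2/5}$. In the static proofs, the constants $C$ and the deterministic $O(\cdot)$ terms depend only on $c$, $p$ and the analyst's choices $J,J_0,\Theta,\mathcal W,r,F$. We first record three facts.

*Speed of the path.* Differentiating $q\{z^T\theta(m),z,m\}=0$ gives
$$\partial_mq=-\partial_tq\;z^T\dot\theta(m) \tag{8}$$
on the boundary, for almost every $z\in\mathcal W$. Since $|\partial_mq|\le1/c$, we get $|z^T\dot\theta|\le c^{-2}$ there. Condition (C4) then gives $C^{-1}\le\|\dot\theta(m)\|\le C$. It also shows that the smallest eigenvalue of $E\{w(Z)ZZ^T\}$ is at least $c^5$.

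*Curvature.* Let
$$D(\theta,m)=Pg\{\theta(m),m\}-Pg(\theta,m)=E\big[|q(X,m)|\,I\{d_\theta(X)\ne d_{\theta(m)}(X)\}\big].$$
Then
$$C^{-1}\|\theta-\theta(m)\|^2\le D(\theta,m)\le C\|\theta-\theta(m)\|^2. \tag{9}$$
The upper bound holds for all $\theta\in\mathbb R^p$. It follows from (C1) and (C2) by integrating over $T$ given $Z$. The lower bound holds for $\theta\in\Theta$. Indeed, put $e=\theta-\theta(m)$. By (C3), the conditional expectation given $Z=z\in\mathcal W$ is at least $(c^2/2)\min(|z^Te|,c)^2$. This is at least $(z^Te)^2/C$, because $z^Te$ is bounded.

*A maximal inequality.* We use the relative deviation inequality of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1). It implies that, for a VC class of sets $\mathcal A$, with probability at least $1-1/n$,
$$|(P_n-P)(E)|\le C[\{\ell P(E)\}^{1/2}+\ell]\qquad\text{for all }E\in\mathcal A,$$
where $C$ depends only on the VC dimension.

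The same bound holds for $(P_n-P)(g_0I_E)$ when $g_0$ is a fixed bounded function. To see this, write the positive and negative parts of $g_0$ as integrals of indicators of their level sets. Intersections of these level sets with members of $\mathcal A$ again form a VC class.

Since $P(d_\theta\ne d_{\theta'})\le C\|\theta-\theta'\|$, it follows that with probability $1-O(1/n)$,
$$\big|(P_n-P)\{g_0(Z)\Gamma(m)(d_\theta-d_{\theta'})\}\big|\le C\{(\ell\|\theta-\theta'\|)^{1/2}+\ell\}. \tag{10}$$
This holds simultaneously for all $m,\theta,\theta'$, with $g_0$ equal to $1$ or to any component of $\phi$. The same is true for each half-sample.

### Proof of Lemma 1

(1) Suppose that $\dim U\ge k+1$. Then there are $m_0<\dots<m_{k+1}$ for which the points $\theta(m_j)$ are affinely independent. The linear forms $(t,z)\mapsto t-z^T\theta(m_j)$ on $\mathbb R^{p+1}$ are therefore linearly independent.

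The set on which the $j$th form has sign $(-1)^j$ for every $j$ is nonempty and open. Hence it contains a point with $z_1\ne0$. Dividing this point by $z_1$ either keeps or reverses all the signs. By (1), we obtain an $x$ for which $q(x,\cdot)$ has $k+1$ sign changes, a contradiction.

(2) Suppose that the weights are not constant. By (LS), some $x_0\in\mathcal X$ lies on the boundaries at two different thresholds. By (1) and (2), $\nu(x_0)=0$ and $\rho(x_0)=1$. Thus $x_0$ lies on every boundary.

For each $m$, the function $\nu+m(\rho-1)$ vanishes on the boundary at $m$ near $x_0$. Its gradient at $x_0$ is therefore normal to that boundary:
$$\nabla\nu(x_0)+m\nabla\rho(x_0)=s(m)\,\{1,-\theta_2(m),\dots,-\theta_p(m)\}^T.$$
The first coordinate shows that $s$ is affine. It has no zero on $J$, because the gradient is nonzero. The other coordinates show that $s\theta_i$ is affine for $i\ge2$. Finally, $\theta_1(m)=t_0-\sum_{i\ge2}z_{0i}\theta_i(m)$, so $s\theta_1$ is affine too. □

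### Proof of Lemma 2

Put $e=\hat\theta(m)-\theta(m)$. The maximizing property, (9) and (10) give
$$\|e\|^2\le C\{(\ell\|e\|)^{1/2}+\ell\}.$$
Hence $\|e\|\le C\delta$ for all $m\in J$ on the event (10). Applying (9) and (10) again gives, uniformly on $J$,
$$\hat S(m)=S(m)+(P_n-P)g\{\theta(m),m\}+O(\delta^2). \tag{11}$$

We have $S(m)=E\{S_0(m\mid X)+q_+(X,m)\}$ and $P\{q(X,m)=0\}=0$. By dominated convergence, $S$ is continuously differentiable on $J$, with
$$S'(m)=-Ef_{d_{\theta(m)}(X)}(m\mid X)\le-c.$$

The functions $g(\theta,m)$ form a bounded VC class. Their empirical process is thus bounded in probability uniformly in $P$, and it is asymptotically equicontinuous in $L_2(P)$ (van der Vaart and Wellner, 1996, Sections 2.5, 2.6 and 2.14). Boundedness and (11) give $\hat m-m_\tau=O_p(n^{-1/2})$ uniformly.

The map $m\mapsto g\{\theta(m),m\}$ is continuous in $L_2(P)$. Equicontinuity therefore gives
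$$\hat S(m)=1-\tau+S'(m_\tau)(m-m_\tau)+(P_n-P)g(\beta_\tau,m_\tau)+o_p(n^{-1/2})$$
uniformly on $O(n^{-1/2})$ neighborhoods of $m_\tau$. The expansion of $\hat m$ follows. □

### Proof of Theorem 1

Condition on the first half of the sample, and work on the event that (10) holds for $P_n'$. By the proof of Lemma 2 and $1/N=O(\delta)$,
$$\sup_m\|\bar\theta(m)-\theta(m)\|\le C\delta. \tag{12}$$

*Estimation of $B$.* For a unit vector $v$, put $y=-v\otimes\dot\theta(m)$. By (8), (C3) and (C4),
$$y^TG(m)v=E\big[w(Z)(Z^Tv)^2\{Z^T\dot\theta(m)\}^2f\,\partial_tq\big]\ge c^3,$$
where $f$ and $\partial_tq$ are evaluated on the boundary. Since $\|y\|\le C$, the smallest singular value of $G(m)$ is at least $1/C$. By (C3), $G$ is bounded and Lipschitz. Therefore $B$ is Lipschitz, vanishes at the endpoints of $J$, and satisfies
$$B(m)G(m)=\nabla F\{m,\theta(m)\}^T.$$

Replacing $P_n'$ by $P$ in the $i$th column of $\hat G(u)$ gives
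$$b^{-2}E\Big[\phi(Z)\int_{Z^T\bar\theta(u)}^{Z^T\bar\theta(u)+bZ_i}\int_u^{u+b}\eta(t,Z,m)\,dm\,dt\Big]=G(u)e_i+O(b).$$
By (10), this replacement changes the column by at most $Cb^{-2}\{(\ell b)^{1/2}+\ell\}=O(b)$. Hence $\hat B-B=O(b)$ at the coarse nodes. These nodes are $b$ apart, so
$$\sup_m\|\hat B(m)-B(m)\|\le Cb,\qquad \hat B\text{ is Lipschitz with constant }C. \tag{13}$$

*The mean of $\hat\psi$.* Put $\omega(x,m)=\hat B(m)\phi(z)q(x,m)$. This function is Lipschitz in $m$ and vanishes at $u_0$ and $u_N$. Summation by parts in (6), followed by (5), gives
$$E(\hat\psi\mid X)=-\int_Jd_{\bar\theta(m)}(X)\,\partial_m\omega\,dm=\int_J\{d_{\theta(m)}(X)-d_{\bar\theta(m)}(X)\}\,\partial_m\omega\,dm.$$
Integrating over $T$ given $Z$, we obtain
$$P\hat\psi=\int_JE\int_{Z^T\theta(m)}^{Z^T\bar\theta(m)}\big\{\hat B(m)\phi(Z)\,\eta+\partial_m\hat B(m)\phi(Z)\,qf\big\}\,dt\,dm.$$

Only $Z\in\mathcal W$ contributes. For such $Z$, the inner range of integration has length $O(\delta)$ by (12). On that range $q=O(\delta)$, and $\eta$ is within $O(\delta)$ of its value on the boundary. Thus
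$$P\hat\psi=\int_J\hat BG\,(\bar\theta-\theta)\,dm+O(\delta^2).$$
By (13) and a Taylor expansion of $F$,
$$P\hat\psi=\int_JF\{m,\bar\theta(m)\}\,dm-\Psi+O(b\delta). \tag{14}$$
Here $b\delta\asymp\ell^{8/15}=o(n^{-1/2})$. The estimate from Step 3 therefore equals $\Psi-(P_n''-P)\hat\psi+o(n^{-1/2})$.

*Boundedness of $\hat\psi$.* The estimated decision may switch many times for one subject. Nevertheless, summation by parts bounds $|\hat\psi|$ by the total variation of $j\mapsto\hat B(u_j)\phi(Z)\Gamma(u_j)$. This is at most $C$, by (13) and because $\Gamma$ jumps at most once. Chebyshev's inequality now gives the uniform rate.

*The limit of $\hat\psi$.* For each $z$, the critical values of the continuously differentiable function $m\mapsto z^T\theta(m)$ form a Lebesgue null set, by Sard's theorem. Recall that $T$ has a conditional density. So, almost surely, the set
$$\mathcal C=\{m\in J:Z^T\theta(m)=T\}$$
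consists of finitely many simple roots in the interior of $J$. Also $Y\notin\mathcal C$ almost surely.

Fix such an observation, and take any deterministic sequence $(\bar\theta,\hat B)$ that satisfies (12) and (13). Choose $\epsilon$ so small that the $\epsilon$-neighborhoods of the points of $\mathcal C$ are disjoint, lie in $J$ and exclude $Y$. For large $n$, we have $d_{\bar\theta_j}(X)=d_{\theta(u_j)}(X)$ whenever $u_j$ is at least $\epsilon/2$ from $\mathcal C$. Thus all nonzero terms of (6) come from these neighborhoods.

On the neighborhood of $m\in\mathcal C$, the factor $\Gamma(u_j)$ equals $\Gamma(m)$. The increments of $d_{\bar\theta_j}(X)$ there sum to $-\operatorname{sign}\{Z^T\dot\theta(m)\}$. Replacing $\hat B(u_j)$ by $\hat B(m)$ changes the sum over this neighborhood by $O(\epsilon)$, by summation by parts and (13). Letting $n\to\infty$ and then $\epsilon\to0$ shows that $\hat\psi\to\psi$ almost surely.

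Hence $|\psi|\le C$, and $P(\hat\psi-\psi)^2\to0$ by bounded convergence. This holds along every admissible deterministic sequence, so it holds in probability for the estimated one. By (12) and (14), $P\hat\psi\to0$, so $P\psi=0$. Conditional Chebyshev gives $(P_n''-P)(\hat\psi-\psi)=o_p(n^{-1/2})$. Averaging over the two halves completes the proof. □

### Proof of Theorem 2

*Formula (3) is well defined.* In both cases of Lemma 1(2),
$$\dot\theta(m)=\|\dot\theta(m)\|\,\gamma \tag{15}$$
for a fixed unit vector $\gamma$. For constant weights, this holds because $\dot\theta_1$ is continuous and has no zero. For a fractional-linear path, it holds because $s^2\dot\theta$ is constant.

Let $\mu\in J_0$. Integration by parts gives
$$M_2=\int\{r(m)-(m-\mu)r'(m)\}\,\dot\theta(m)\,dm.$$
The shape of $r$ ensures that $(m-\mu)r'(m)\le0$. Hence $\|M_2\|\ge\min_J\|\dot\theta\|\ge1/C$. So (3) is a smooth function of $\mu$ and the six integrals near their true values, with derivatives bounded by $C$.

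*Formula (3) identifies the regime.* Suppose that one coordinate of the path equals a constant $\vartheta$. The corresponding coordinates of $L_0,M_0,L_1,M_1$ are $\vartheta$, $(\bar m-\mu)\vartheta$, $0$ and $-\vartheta$. That coordinate of $\Xi(\mu)$ is then $\vartheta$, whatever the value of $\kappa$.

Now suppose that the path is fractional-linear. Dividing $s$ by $s(\mu)$, we can write
$$\{1+\kappa_0(m-\mu)\}\,\theta(m)=\theta(\mu)+(m-\mu)\gamma_0$$
for some scalar $\kappa_0$ and vector $\gamma_0$. Integrating against $r''$, $r'$ and $r$ gives
$$L_2+\kappa_0M_2=0,\qquad L_1+\kappa_0M_1=-\gamma_0,\qquad L_0+\kappa_0M_0=\theta(\mu)+(\bar m-\mu)\gamma_0.$$
Hence $\kappa=\kappa_0$ and $\Xi(\mu)=\theta(\mu)$.

Lemma 2, Theorem 1 and the delta method show that $\tilde\beta_\tau-\Xi(m_\tau)$ is asymptotically linear, and that it is uniformly $O_p(n^{-1/2})$. This proves the normal limits and the rates of estimation in both parts.

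*Regret.* We have $P\{Y^*(d_\theta)\le m_\tau\}=\tau+D(\theta,m_\tau)$, and $Y^*(d_\theta)$ has density at least $c$ on $J$. So $R_\tau(\theta)\le D(\theta,m_\tau)/c$ whenever the right side is less than the distance from $J_0$ to the endpoints of $J$. Now apply (9).

*Nonsingularity.* Let $v\ne0$. The derivative of $v^T\Xi(m_\tau)$ with respect to the path has the form $e(\cdot)\mapsto\int a(m)^Te(m)\,dm$. Adding a constant vector to the path leaves $\kappa$ unchanged and adds the same vector to $\Xi$. Therefore $\int a\,dm=v\ne0$.

The influence function of $v^T\tilde\beta_\tau$ is $-\psi+c_*\xi$ for a constant $c_*$. Here $\psi$ is as in Theorem 1, with $BG=a^T$. Suppose that this influence function vanishes almost surely.

By (15), $\mathcal C$ almost surely has at most one point $m(X)$, and $m(X)\ne m_\tau$. Given $X$ and $A=0$, the influence function is a step function of $Y$. Its jump at $m(X)$ has size $2|B\{m(X)\}\phi(Z)|$. The conditional density of $Y$ is positive on $J$, so this jump must vanish almost surely.

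If $z^T\gamma\ne0$, the map $m\mapsto z^T\theta(m)$ is a diffeomorphism onto its range. For almost every such $z\in\mathcal W$, we have $f\ge c$ on that range. By continuity, $B(m)\phi(z)=0$ for all $m$, for almost every such $z$. If $z^T\gamma=0$, then $\eta$ vanishes on the boundary by (8). Together these give $BG=0$, and so $a=0$. This is a contradiction.

*Variance estimation.* Estimate each $\psi$ by $\hat\psi$ on the held-out half. The empirical mean of $(\hat\psi-\psi)^2$ tends to zero in probability, by the proof of Theorem 1 and Markov's inequality.

Estimate $\xi$ by substituting $\hat\beta_\tau$ and $\hat m$, and by using $n^{1/4}\{\hat S(\hat m)-\hat S(\hat m+n^{-1/4})\}$ for $|S'(m_\tau)|$. This difference quotient is consistent by (11). The empirical mean squared error of the estimate of $\xi$ then tends to zero, by the uniform law of large numbers for VC classes.

The derivatives of (3) are continuous and can be evaluated at the estimates. The sample covariance of the resulting estimated influence functions is therefore consistent. □

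### Proof of Theorem 3

By Theorem 1, $\hat L_0$ and $\hat\Sigma$ are jointly asymptotically linear. Since $r$ is positive inside $J$, the range of $\Sigma$ is $U$. Let $\lambda_*$ be the smallest positive eigenvalue of $\Sigma$.

Eigenvalues are Lipschitz functions of a symmetric matrix. Thus, with probability tending to one, $\hat\Pi$ is the spectral projection of $\hat\Sigma$ for the eigenvalues above $\lambda_*/2$. That projection is a smooth function of the matrix near $\Sigma$. Hence $\hat\Pi-\Pi$ is asymptotically linear.

Since $\beta_\tau-L_0\in U$,
$$\check\beta_\tau-\beta_\tau=(I-\hat\Pi)(\hat L_0-\beta_\tau)+\hat\Pi(\hat\beta_\tau-\beta_\tau)=O_p(n^{-1/2}+\delta),$$
and
$$(I-\Pi)(\check\beta_\tau-\beta_\tau)=(I-\Pi)(\hat L_0-L_0)+(I-\Pi)(\hat\Pi-\Pi)(\hat\beta_\tau-\hat L_0).$$
The last factor converges in probability to $\beta_\tau-L_0$, and the normal limit follows. The bound on the rank is Lemma 1(1). □

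### Proof of Theorem 4

Theorem 1 applies directly to the second stage. We check each place where $\Gamma$ entered the static proofs, now for the first stage. We work on the event that the second-stage policy search errors are at most $C\delta$ on $J$.

Suppose that the optimal decision in (7) is replaced by a decision $d(H_2)$. Suppose that the two differ only when
$$|T^{(2)}-Z^{(2)T}\theta^{(2)}(m)|\le\epsilon\|Z^{(2)}\|.$$
The conditional mean of (7) given $H_2$ then changes by at most $2|q^{(2)}(H_2,m)|$ on that event, and is unchanged off it. Integrate over $T^{(2)}$ given $Z^{(2)}$, using (C1) and (C2). The conditional mean given $X_1$ then differs from $q^{(1)}(X_1,m)$ by at most
$$C\epsilon^2\,E(\|Z^{(2)}\|^2\mid X_1). \tag{16}$$

*Policy search and Step 2.* The sets involved remain VC when the second-stage coefficient varies. So (10) holds uniformly in that coefficient. Taking $\epsilon=C\delta$ in (16), the first inequality in the proof of Lemma 2 becomes
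$$\|e\|^2\le C\{\delta^2+(\ell\|e\|)^{1/2}+\ell\}.$$
Thus (12) still holds. The additional error in $\hat G$ is $O(\delta^2/b^2)=O(b)$, so (13) holds as well.

*Step 3.* Put $\delta'=n^{-1/3}\log n$, so that $\delta=o(\delta')$. For large $n$, $\tilde d_j$ is the optimal decision at $u_j$ whenever the first case of its definition applies, and then $q^{(2)}(H_2,u_j)\ne0$. This has two consequences.

First, the number of changes of $j\mapsto\tilde d_j$ is at most one plus the number of sign changes of $q^{(2)}(H_2,\cdot)$. By (C5), the modified sequence $\Gamma^{(1)}(u_j)$ has bounded total variation. Hence $|\hat\psi|\le C$.

Second, (16) applies to $\tilde d_j$ with $\epsilon=2\delta'$. The $j$th term of (6) vanishes unless $Z^{(1)}\in\mathcal W$ and the estimated first-stage decision switches at $u_j$. This event has probability $O(\delta)$, and $X_1$ is bounded on it. The additional error in (14) is therefore
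$$O(N\delta\,\delta'^2)=O(n^{-3/5}\log^2n)=o(n^{-1/2}).$$

The first-stage set $\mathcal C$ is a function of $X_1$, and hence of $Z^{(2)}$. So, almost surely, $T^{(2)}\ne Z^{(2)T}\theta^{(2)}(m)$ and $Y\ne m$ for every $m\in\mathcal C$. For large $n$, the modified signal at $u_j$ then equals $\Gamma^{(1)}(m)$ throughout a fixed neighborhood of each such $m$. The argument for $\hat\psi\to\psi$ is now unchanged. This proves the expansion of Theorem 1 for the first stage.

*The optimal quantile and the regret.* Change the second-stage rule and then the first-stage rule to their optimal versions. The upper bound in (9), applied at each stage, gives
$$0\le S(m)-Pg(\theta,m)\le C\sum_{l=1}^2\|\theta^{(l)}-\theta^{(l)}(m)\|^2. \tag{17}$$
Together with the relative deviation inequality, this gives (11), and hence the expansion of $\hat m$.

The normal limits in Theorems 2 and 3 used only these expansions and the form of the path. They therefore hold at both stages, and jointly, since all the expansions are linear. Part (3) follows from (17) and the density bound in (C5). □

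### Proof of Theorem 5

Let $\Phi$ be the standard normal distribution function. We use laws of the form
$$S_0(m\mid x)=\Phi\{\alpha(x)-m\},\qquad S_1(m\mid x)=\Phi\{\alpha(x)-m+\zeta(x)-\Lambda(x)m\},$$
with $\Lambda\ge0$. They have location–scale form, with $\nu=\zeta/(1+\Lambda)$ and $\rho=1/(1+\Lambda)$. The contrast $q$ has the sign of $\zeta-\Lambda m$.

The base law has $\alpha=0$ and $\zeta=t$. It has $\Lambda=0$ in part (1) and $\Lambda=1$ in the other parts. Its path is $0$ in the first case and $me_1$ in the second. Choose $J_0$ to contain the optimal $\tau$th quantiles of both base laws in its interior. Let $\Theta$ be a sufficiently large ball and let $\mathcal W=\{\|z\|\le2\}$.

Let $\chi$ be smooth, with $0\le\chi\le1$ and $|\chi'|\le2$. Let it equal $1$ on $[-1,1]$ and vanish outside $[-2,2]$. For a coordinate $i$, a center $t_0$ and numbers $h\ge4\epsilon>0$, put
$$u=t-t_0-\epsilon z_i,\qquad \Delta(x)=\epsilon z_i\,\chi\Big\{\frac{u}{h(1+z_i^2)^{1/2}}\Big\}.$$
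Then $|\partial_t\Delta|\le1/2$, $E|\Delta|\le C\epsilon h$ and $E\Delta^2\le C\epsilon^2h$. The four alternatives are as follows.

(1) Take $\alpha=0$, $\Lambda=0$ and $\zeta=t-\Delta$, with $t_0=0$ and $h=4\epsilon$. The function $\zeta$ increases in $t$ and vanishes at $t=\epsilon z_i$. The path is therefore the constant $\epsilon e_i$.

(2) Take $\alpha=0$, $\Lambda=1$ and $\zeta=t-\Delta$, with $i=1$ and $h=4\epsilon$. Let $t_0$ be the base value of $m_\tau$. Now $\zeta$ depends only on $t$, and the path is $\zeta^{-1}(m)e_1$. The function $S$ changes by at most $E|\Delta|=O(\epsilon^2)$, so $m_\tau=t_0+O(\epsilon^2)$. Since $\zeta(t_0+\epsilon)=t_0$, the cutoff changes by $\epsilon+O(\epsilon^2)$.

(3) Take $\alpha=\Delta$, $\Lambda=1$ and $\zeta=t$, with $t_0=0$ and $h=4\epsilon$. The path remains $me_1$. The conditional mean effect is $(t-\Delta)/2$, so the mean-optimal coefficient vector changes from $0$ to $\epsilon e_i$.

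(4) Take $i\ge2$, $t_0=m^*$, $h=\sqrt\epsilon$ and $\alpha=0$, with
$$\Lambda=1+\frac{\epsilon z_i-\Delta}{u},\qquad \zeta=\Lambda\,(t-\epsilon z_i).$$
The fraction is zero near $u=0$. We have $|\Lambda-1|\le\sqrt\epsilon$ and $|\partial_t\Lambda|\le3$. The path is $me_1+\epsilon e_i$. At the observed threshold, $\zeta-\Lambda m^*=\Lambda u=t-m^*-\Delta$.

We check the conditions for small $\epsilon$. In all four cases the functions are smooth and $0\le\Lambda\le2$. On bounded sets, $\alpha,\zeta,\Lambda$ and their $t$-derivatives are bounded uniformly in $\epsilon$. The ratio of $\zeta-\Lambda m$ to $t-z^T\theta(m)$ lies in $[1/2,3/2]$. On a band of fixed width, $\partial_t(\zeta-\Lambda m)\ge1/2$. Also, for $z\in\mathcal W$,
$$\partial_tq=\Phi'(\alpha-m)\,\partial_t(\zeta-\Lambda m)+O(|t-z^T\theta(m)|).$$
These facts give (LS) and (C1)–(C3) with a common small $c$. In cases (2)–(4), $\dot\theta=\dot\theta_1e_1$ with $\dot\theta_1\ge2/3$, so (C4) also holds. Finally, $m_\tau$ tends to its base value as $\epsilon\to0$, so it lies in $J_0$.

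In cases (1)–(3), the conditional normal laws differ from the base laws only by mean shifts of at most $|\Delta|$ standard deviations. The Kullback–Leibler divergence per observation is thus at most $E\Delta^2/2\le C\epsilon^3$.

In case (4), the dichotomized outcomes can be generated by thresholding unit-variance normal variables whose means differ by at most $|\Delta|$. Their divergence is thus at most $E\Delta^2/2\le C\epsilon^{5/2}$.

Take $\epsilon=a_0n^{-1/3}$ in cases (1)–(3) and $\epsilon=a_0n^{-2/5}$ in case (4). For small $a_0$, the divergence between the two $n$-sample laws is at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Every estimator therefore errs by at least half the separation of the two parameter values, with probability at least $1/4$, under one of the two laws. □
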